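\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ssp}{\operatorname{sp}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}

\title{On the Exact and the Maximum Effective Capacity of Wireless Links with Markov-Modulated Energy Harvesting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The effective capacity of an energy harvesting (EH) link is the largest constant data rate that it can carry with a prescribed exponential decay of the data queue tail. Ak{\i}n and Gursoy expressed it, for a given energy demand process, through the root of a characteristic function. We show that this expression is strictly too large for exponential energy arrivals and a constant demand above their mean over the additive white Gaussian noise (AWGN) channel. We replace it with an exact formula and convergent two-sided bounds. These hold for an infinite battery whose level can grow, when arrivals, demands and fading are jointly modulated by a finite Markov chain. We then maximize the effective capacity over all causal policies, for non-degenerate Markov-modulated arrivals with finite mean and memoryless fading that is unknown to the transmitter. With an infinite battery, the maximum equals the minimum of an explicit function of one variable. Under a uniqueness condition, which holds in AWGN and Rayleigh channels, we determine to first order the battery size needed to approach this maximum. In the AWGN channel, the loss caused by a battery of size $B$ is asymptotic to a constant times $B^{-2q/(2q-1)}$ for an integer $q\ge1$, and every $q$ occurs.
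\end{abstract}

\begin{IEEEkeywords}
Energy harvesting, effective capacity, battery size, power control, large deviation theory, Markov additive process.
\end{IEEEkeywords}

\section{Introduction}
A transmitter that lives on harvested energy can fail to serve its data for two reasons: the channel may fade, or the energy may run out. The second kind of failure has memory, because the battery carries every surplus and shortage into later frames. Average throughput says little about the long backlogs that result. When quality of service (QoS) is specified by the decay rate of the backlog distribution, the relevant measure is the effective capacity \cite{wu}. A designer of an energy harvesting (EH) link then needs to know the effective capacity of a given energy management rule, the best value over all rules, and the battery size that this best value requires.

\subsection{Related Work}
The closest work is that of Ak{\i}n and Gursoy \cite{AG}. They considered an infinite battery and a pre-determined energy demand process, and tracked the number of frames since the last energy outage. Their main result \cite[Theorem 1]{AG} expresses the effective capacity through the spectral radius of an infinite Leslie matrix, whose truncations give upper bounds. Earlier, Gong \emph{et al.} \cite{gong} evaluated given policies in a discretized finite-battery model, in which the service is driven by a finite Markov chain. The study cited as Ref.~33 in \cite{AG} maximizes the effective capacity under a constraint on the energy underflow probability. We are not aware of an earlier formula for the maximum over all policies that obey energy causality, or for its dependence on the battery size.

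More is known about average utility. Zlatanov \emph{et al.} \cite{zlatanov} showed that an infinite battery reduces the problem to one with an average power constraint. Huang and Neely \cite{huang} approached the optimum by pricing energy linearly in the battery deficit. Srivastava and Koksal \cite{srivastava} obtained a loss of order $(\ln B)^2/B^2$ with a battery of size $B$. For a Brownian buffer with controlled drift, Ata, Harrison and Shepp \cite{ata} determined the optimal average cost from an integral of the reciprocal of a shifted convex conjugate. Our battery-size formula has the same form. However, it concerns an exponential criterion in a discrete-time system, and the function in its denominator need not be convex.

We rely on several classical ideas. Growth rates of Markov additive processes were characterized through regeneration by Ney and Nummelin \cite{ney}. The competition between a renewal root and a free growth rate is familiar from pinning models \cite{fisher}. We also use Spitzer's cyclic shift \cite{spitzer} and the multiplicative test functions of risk-sensitive control \cite{howard}.

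\subsection{Contributions}
We keep the link model of \cite{AG} and obtain the following results.
\begin{enumerate}
\item For an infinite battery whose level can grow, and jointly Markov-modulated arrivals, demands and fading, we give the exact effective capacity with convergent upper and lower bounds (Theorem~\ref{th:exact}). No stability or moment condition is needed. For exponential arrivals we obtain a closed form, which shows that \cite[Theorem 1]{AG} is not exact even for independent and identically distributed (i.i.d.) inputs.
\item For non-degenerate Markov-modulated arrivals with finite mean and i.i.d.\ fading unknown to the transmitter, we find the maximum effective capacity over all causal policies with an infinite battery (Theorem~\ref{th:max}(a)).
\item Under a further condition, which holds in additive white Gaussian noise (AWGN) and Rayleigh channels, we find the asymptotically smallest battery that attains this maximum within a small gap (Theorem~\ref{th:max}(b)). In the AWGN channel, the possible decay exponents of the loss are exactly $2,\frac43,\frac65,\dots$ (Corollary~\ref{cor:exp}).
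\end{enumerate}
Section~\ref{sec:model} describes the model. Section~\ref{sec:given} treats a given demand process and Section~\ref{sec:max} the optimal one. Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{System Model}\label{sec:model}
\subsection{Energy Harvesting and Storage}
In frame $i$, the transmitter harvests $u(i)\ge0$ units of energy and demands $p(i)\ge0$ units. The battery has capacity $B\le\infty$ and initial level $e(0)=0$. The available energy, the consumed energy and the new level are
\begin{equation}
\xi(i)=e(i-1)+u(i),\quad p_c(i)=\min\{p(i),\xi(i)\},\quad e(i)=\min\{\xi(i)-p_c(i),B\}.
\end{equation}
An \emph{energy outage} occurs if $\xi(i)<p(i)$. We write $U(t)=\sum_{i\le t}u(i)$ and $X(t)=\sum_{i\le t}(u(i)-p(i))$.

Let $J(i)$ be a stationary irreducible Markov chain on $\{1,\dots,K\}$ with transition matrix $Q$. A process is \emph{Markov-modulated} if, given the past, the joint law of $J(i)$ and the $i$th value of the process depends only on $J(i-1)$. The case $K=1$ is the i.i.d.\ case. The symbols $\PP_j$ and $\E_j$ indicate conditioning on $J(0)=j$, and $T=\min\{i\ge1:J(i)=1\}$. We write $\E[Y;\mathcal A]$ for $\E[Y\mathbf 1[\mathcal A]]$.

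\subsection{Data Buffer}
A frame has $N$ symbols and fading coefficient $h(i)$. Energy is measured in units of the noise energy per frame. If $r(i)$ bits are sent, the number of bits that leave the data buffer is
\begin{equation}\label{eq:service}
s(i)=r(i)\,\mathbf 1\big[r(i)\le N\log_2(1+|h(i)|^2p_c(i))\big].
\end{equation}
The AWGN channel has $h(i)=1$. Fix a QoS exponent $\theta>0$, and put $\beta=\theta N/\ln2$, $S(t)=\sum_{i\le t}s(i)$ and $Z_t=\E[\ee^{-\theta S(t)}]$. The effective capacity is
\begin{equation}\label{eq:CE}
C_E(\theta)=-\lim_{t\to\infty}\frac{\ln Z_t}{N\theta t}\quad\text{bits/channel use}.
\end{equation}

\section{Effective Capacity for a Given Demand Process}\label{sec:given}
\subsection{Exact Characterization}
In this section, as in \cite{AG}, $B=\infty$ and $r(i)=g(p_c(i))$, where $g\ge0$ is any measurable function. The triple $(u(i),p(i),h(i))$ is Markov-modulated, and its components may be dependent. We assume that the battery level can grow:
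\begin{equation}\label{eq:grow}
\PP_1\{X(T)>0\}>0.
\end{equation}
For i.i.d.\ inputs, this says that $u(i)>p(i)$ with positive probability.

Let $\tau=\inf\{n:X(n)<0\}$ be the time of the first energy outage. Let $\hat s(i)$ be the service that frame $i$ would give if its demand were met, and let $w_n=\exp(-\theta\sum_{i\le n}\hat s(i))$. Define the $K\times K$ matrices
\[
M(\gamma)_{jk}=\E_j[w_1\ee^{\gamma X(1)};J(1)=k],\qquad (A_n)_{jk}=\E_j[\ee^{-\theta S(n)};\tau=n,J(n)=k].
\]
We denote the spectral radius by $\ssp$, and set it to $\infty$ if an entry is infinite.

\begin{theo}\label{th:exact}
Under the assumptions of this section, $\rho=\min_{\gamma\ge0}\ssp M(\gamma)$ is positive and is attained at some $\gamma_0$. The series $A(\chi)=\sum_{n\ge1}\chi^{-n}A_n$ converges for $\chi>\rho$, the limit in \eqref{eq:CE} exists, and
\begin{equation}\label{eq:exact}
C_E(\theta)=-\frac{\ln\chi^\star}{N\theta},\qquad \chi^\star=\inf\{\chi>\rho:\ssp A(\chi)<1\}.
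\end{equation}
Moreover, define $\chi_\alpha^-$ and $\chi^+_\alpha$ by replacing $A(\chi)$ in \eqref{eq:exact} with
\[
A^-_\alpha(\chi)=\sum_{n=1}^\alpha\chi^{-n}A_n,\qquad A^+_\alpha(\chi)=A^-_\alpha(\chi)+\chi^{-\alpha}M(\gamma_0)^\alpha\big(\chi I-M(\gamma_0)\big)^{-1}Q.
\]
Then $\chi^-_\alpha\le\chi^\star\le\chi_\alpha^+$. Both bounds converge to $\chi^\star$ as $\alpha\to\infty$, geometrically fast if $\chi^\star>\rho$.
\end{theo}
\emph{Proof}: See Appendix~\ref{app:exact}.

The bound $\chi^+_\alpha$ certifies that a data rate is supportable, using only the first $\alpha$ matrices $A_n$. Truncation alone bounds the effective capacity from the other side.

\subsection{Exponential Energy Arrivals}
Let $u$, $p$ and $h$ now be mutually independent i.i.d.\ sequences, with $u(i)$ exponential of mean $\lambda$ and $\E[p(i)]<\infty$. Let $\psi(x)$ be the mean of $\ee^{-\theta s(i)}$ over the fading when the consumed energy is $x$.

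\begin{prop}\label{pr:exp}
In this setting, $\chi^\star=\min_{0\le\gamma<1/\lambda}\max\{M(\gamma),\Psi(\gamma)\}$, where
\[
M(\gamma)=\frac{\E[\psi(p(1))\ee^{-\gamma p(1)}]}{1-\lambda\gamma},\qquad \Psi(\gamma)=\frac1\lambda\,\E\int_0^{p(1)}\psi(y)\ee^{-\gamma y}\,dy .
\]
\end{prop}
\emph{Proof}: See Appendix~\ref{app:exp}.

For a constant demand $p>\lambda$, the characteristic equation of \cite[Theorem 1]{AG}, divided by its leading power of $\chi$, reads
\begin{equation}\label{eq:AG}
\phi_0\sum_{n\ge1}\chi^{-n}\,\PP\{\tau=n\}\,\psi(p)^{n-1}=1,\qquad\phi_0=\E[\psi(\xi(\tau))].
\end{equation}
Denote its root by $\chi_{\rm AG}$. Equation \eqref{eq:AG} would coincide with $A(\chi)=1$ if the energy $\xi(\tau)$ available in the outage frame were independent of $\tau$. In general it is not.

\begin{prop}\label{pr:gap}
In the setting of Proposition~\ref{pr:exp}, let the demand be a constant $p>\lambda$ and let $\psi$ be strictly decreasing on $[0,p]$. Then $\chi_{\rm AG}<\chi^\star$, so \eqref{eq:AG} strictly overestimates the effective capacity.
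\end{prop}
\emph{Proof}: See Appendix~\ref{app:gap}.

This applies for every $\theta>0$ to the AWGN example of \cite{AG}, in which $g(x)=N\log_2(1+x)$ and $\psi(x)=(1+x)^{-\beta}$.

\begin{rem}
The threshold $\rho$ in \eqref{eq:exact} matters even for a stable battery. In the same AWGN example, let the demand be $0$ or $p_1>2\lambda$ with equal probabilities, and let $\beta\ge1+1/\lambda$. Then $\Psi(0)<\frac12<M(0)$ and $M'(0)\ge\lambda(M(0)-\Psi(0))>0$. Hence $\chi^\star=\rho=\E[\psi(p(1))]$. Energy outages occur in a positive fraction of the frames, yet the effective capacity is that of a transmitter whose demands are always met.
\end{rem}

\section{Maximum Effective Capacity}\label{sec:max}
\subsection{Optimal Energy Management}
We now let the transmitter choose its demands and rates. Throughout this section, we assume the following.
\begin{itemize}
\item The arrivals are Markov-modulated with finite mean. They are non-degenerate, meaning that $U(T)/T$ is not almost surely constant under $\PP_1$.
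\item The fading is i.i.d.\ and independent of $(J,u)$, with $0<\E|h(1)|^2<\infty$.
\end{itemize}
A \emph{causal policy} selects $p(i)$ and $r(i)$, possibly at random, knowing $(J,u)$ up to frame $i$ and $h$ up to frame $i-1$. Let $V_B$ be the supremum of $\liminf_t(-t^{-1}\ln Z_t)$ over causal policies with battery capacity $B$. Thus $V_B/(N\theta)$ is the maximum effective capacity. It is nondecreasing in $B$, since a larger battery can imitate a smaller one.

If a frame uses energy $x$ and the best rate, the mean of $\ee^{-\theta s(i)}$ is $\ee^{-\ell(x)}$, where
\begin{equation}
\ell(x)=-\ln\min_{y\ge0}\Big\{1-\PP\{|h(1)|^2\ge y\}\big(1-(1+xy)^{-\beta}\big)\Big\}.
\end{equation}
Here $y$ corresponds to the rate $N\log_2(1+xy)$. The function $\ell$ is continuous and strictly increasing, and Jensen's inequality gives $0\le\ell(x)\le\beta\ln(1+x\E|h(1)|^2)$. For an \emph{energy price} $\nu>0$, define
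\begin{align}
\ell^*(\nu)&=\max_{x\ge0}\{\ell(x)-\nu x\},& \Lambda(\nu)&=\ln\ssp\big(\E_j[\ee^{-\nu u(1)};J(1)=k]\big)_{j,k},\label{eq:Lambda}\\
F(\nu)&=\ell^*(\nu)-\Lambda(\nu),&\sigma^2(\nu)&=\Lambda''(\nu).\nonumber
\end{align}

\begin{theo}\label{th:max}
Under the assumptions of this section, $F$ attains its minimum $V^\star$ on a compact set $\mathcal M\subset(0,\infty)$, and the following hold.

(a) We have
\begin{equation}
V_\infty=\lim_{B\to\infty}V_B=V^\star=\min_{\nu>0}\{\ell^*(\nu)-\Lambda(\nu)\}.
\end{equation}
Every value below $V^\star$ is achieved with a finite battery by a policy that observes only the battery level and has no energy outages.

(b) Suppose in addition that
\begin{equation}\label{eq:U}
\text{for each }\nu\in\mathcal M,\text{ the function }x\mapsto\ell(x)-\nu x\text{ has a unique maximizer.}
\end{equation}
Let $B_{\min}(\eta)=\inf\{B:V_B\ge V^\star-\eta\}$, and let $\mathcal I\subset(0,\infty)$ be any compact interval with $\mathcal M$ in its interior. Then, as $\eta\downarrow0$,
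\begin{equation}\label{eq:law}
B_{\min}(\eta)=\frac{1+o(1)}2\int_{\mathcal I}\frac{\sigma^2(\nu)}{F(\nu)-V^\star+\eta}\,d\nu .
\end{equation}
\end{theo}
\emph{Proof}: See Appendix~\ref{app:max}.

\begin{prop}\label{pr:concave}
In AWGN and Rayleigh fading channels, $\ell$ is strictly concave for every $\theta>0$. Hence \eqref{eq:U} holds.
\end{prop}
\emph{Proof}: See Appendix~\ref{app:concave}.

\begin{rem}
In \cite{AG}, the effective capacity is studied as a function of the decay rate $\mu$ of the tail of the stored energy. The policies in part (a) can be run on an infinite battery by adding any energy above the level $B$ to the current transmission. This keeps the stored energy bounded and does not reduce the service. Therefore, a lower bound on $\mu$ costs no effective capacity once the demand may depend on the battery level.
\end{rem}

\subsection{Loss Due to a Finite Battery}
By \eqref{eq:law}, the loss is governed by the flatness of $F$ at its minimizers. Since $F$ is a difference of convex functions, it can be flatter than a parabola even when $\ell''<0$ everywhere.

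\begin{cor}\label{cor:exp}
In the setting of Theorem~\ref{th:max}(b), suppose that $\mathcal M$ is finite and that $F(\nu)-V^\star\sim b_i|\nu-\nu_i|^{m_i}$ at each $\nu_i\in\mathcal M$, with $b_i>0$ and $m_i>1$. Let $m=\max_im_i$. Then, as $B\to\infty$,
\begin{equation}\label{eq:loss}
V^\star-V_B\sim\Bigg(\frac{\pi}{B\,m\sin(\pi/m)}\sum_{i:\,m_i=m}\frac{\sigma^2(\nu_i)}{b_i^{1/m}}\Bigg)^{m/(m-1)}.
\end{equation}
In the AWGN channel, these hypotheses always hold, with $m=2q$ for an integer $q\ge1$. Conversely, for every $\theta>0$ and every $q\ge1$, some i.i.d.\ arrival process gives $m=2q$ in the AWGN channel.
\end{cor}
\emph{Proof}: See Appendix~\ref{app:cor}.

\section{Numerical Results}\label{sec:num}
We evaluate the formulas in the AWGN channel, where $\ell(x)=\beta\ln(1+x)$.

\subsection{Exponential Arrivals}\label{sec:numexp}
Here $\Lambda(\nu)=-\ln(1+\lambda\nu)$. The only critical point of $F$ is $\nu=\beta/(1+a)$, where $a$ is the positive root of $(1+a)(\lambda-a)=\beta\lambda a$. At this point $\sigma^2=a^2$ and $F''=(1+a)^2/\beta-a^2$, which is positive because $\beta a<1+a$. Thus $m=2$, and
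\[
V^\star=\beta\ln(1+a)+\frac a\lambda-1-\ln\frac a\lambda,\qquad V^\star-V_B\sim\frac{\pi^2\beta a^4}{2\big((1+a)^2-\beta a^2\big)B^2}.
\]
Take $N=100$, $\theta=0.1$ and $\lambda=10^{1/2}$ ($5$ dB), values used in \cite{AG}, and let the constant demand $p$ decrease to $\lambda$. The roots $\gamma$ in Appendix~\ref{app:gap} are then within $10^{-7}$ of $1/\lambda$, so
\[
\chi^\star\approx\frac1\lambda\int_0^\lambda\frac{\ee^{-y/\lambda}}{(1+y)^{\beta}}\,dy\approx0.0230,\qquad\chi_{\rm AG}\approx\frac{1-\ee^{-1}}{\lambda(\beta-1)}\approx0.0149 .
\]
The effective capacity of this demand is $0.377$ bits/channel use, and the maximum over all policies is $0.381$ (with $a\approx0.0726$). Equation \eqref{eq:AG} gives $0.421$, which no policy can achieve.

\subsection{Two-Valued Arrivals}
Let $\beta=3$, and let the arrivals be i.i.d.\ on $\{0,2\}$ with $\PP\{u(i)=0\}=3/(3+\ee^4)$. Writing $\nu=2+d$, the equation $F'(\nu)=0$ reduces to $d=\tanh d$. Hence $\mathcal M=\{2\}$. A Taylor expansion gives $F-V^\star\sim d^4/16$, and $\sigma^2(2)=3/4$. Therefore,
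\[
V^\star-V_B\sim\Big(\frac{3\pi}{4\sqrt2\,B}\Big)^{4/3}.
\]
This decay is polynomially slower than the $(\ln B)^2/B^2$ that is achievable for the average throughput \cite{srivastava}.

\section{Conclusion}\label{sec:concl}
We have corrected the effective capacity formula of \cite{AG} and extended it to correlated, Markov-modulated arrivals, demands and fading. For i.i.d.\ fading unknown to the transmitter, we have found the maximum effective capacity over causal policies and, under \eqref{eq:U}, the battery size needed to approach it. A QoS constraint can change the exponent with which the finite-battery loss decays. We have not determined the battery-size law when \eqref{eq:U} fails, or the optimum when the fading has memory.

\appendix

\subsection{Proof of Theorem \ref{th:exact}}\label{app:exact}
The matrix $M(\gamma)$ has the same zero pattern as $Q$, so it is irreducible. Restricting the expectation to $|X(1)|\le k$ and letting $k\to\infty$ exhibits $\ssp M(\gamma)$ as an increasing limit of continuous functions. It is therefore lower semicontinuous. By \eqref{eq:grow}, there are $n$ and $c>0$ with $(M(\gamma)^n)_{11}\ge c\,\ee^{c\gamma}$ for all $\gamma\ge0$. Since $\ssp M(0)\le1$, the minimum $\rho$ is attained and lies in $(0,1]$.

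Define
\[
(D_n)_{jk}=\E_j[w_n;\tau>n,J(n)=k],\quad (W_n)_{jk}=\E_j[\ee^{-\theta S(n)};\text{outage in frame }n,J(n)=k].
\]
On $\{\tau>n\}$ we have $X(n)\ge0$ and $\ee^{-\theta S(n)}=w_n$. Hence, entrywise,
\begin{equation}\label{eq:dom}
D_n\le M(\gamma_0)^n,\qquad A_n\le D_{n-1}Q\le M(\gamma_0)^{n-1}Q .
\end{equation}
Thus $A(\chi)$ and $D(\chi)=\sum_{n\ge0}\chi^{-n}D_n$ converge for $\chi>\rho$. Every outage empties the battery. Splitting a path at its outages gives, for $\chi>\rho$,
\begin{equation}\label{eq:renewal}
\sum_{n\ge1}\chi^{-n}W_n=\sum_{l\ge1}A(\chi)^l,\qquad\sum_{t\ge0}\chi^{-t}Z_t=\boldsymbol\pi\sum_{l\ge0}A(\chi)^lD(\chi)\mathbf 1,
\end{equation}
where $\boldsymbol\pi$ is the stationary row vector of $Q$ and $\mathbf 1$ is the all-ones vector. The second identity shows that $\limsup_tZ_t^{1/t}\le\chi^\star$. Put $\underline\chi=\liminf_tZ_t^{1/t}$. We prove $\underline\chi\ge\chi^\star$ in three steps.

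\emph{Step 1: Concatenation.} A run of frames that has no outage from an empty battery has none from a higher level, and gives the same service. Concatenating $l$ paths from state $j$ to state $j$, we get $Z_{ln}\ge\pi_j\max\{(D_n)_{jj},(W_n)_{jj}\}^l$. Since $Z_t$ is nonincreasing,
\begin{equation}\label{eq:diag}
(D_n)_{jj}\le\underline\chi^n,\qquad(W_n)_{jj}\le\underline\chi^n .
\end{equation}

\emph{Step 2: $\rho\le\underline\chi$.} The measure $\sum_j\E_j[w_n;\,\cdot\,,J(n)=j]$ on sequences of $n$ transitions is invariant under cyclic shifts. If $X(n)\ge0$, the shift that starts at a minimum of the partial sums has all partial sums nonnegative. Therefore,
\begin{equation}\label{eq:cyc}
\E_1[w_n;X(n)\ge0,J(n)=1]\le n\tr D_n\le nK\underline\chi^n .
\end{equation}
Fix $\chi>\underline\chi$ and consider the finite measures
\[
m_k(dx)=\E_1[\chi^{-T}w_T;\,T\le k,\,|X(T)|\le k,\,X(T)\in dx].
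\]
By \eqref{eq:grow}, they charge $(0,\infty)$ for large $k$. By \eqref{eq:cyc}, $\sum_lm_k^{*l}([0,\infty))<\infty$. Chernoff's theorem \cite{chernoff} states that a finite, compactly supported measure $m$ charging $(0,\infty)$ satisfies
\[
\lim_{l\to\infty}m^{*l}([0,\infty))^{1/l}=\min_{\gamma\ge0}\int\ee^{\gamma x}m(dx).
\]
Hence, for large $k$, the sets $\{\gamma\ge0:\int\ee^{\gamma x}m_k(dx)\le1\}$ are nonempty, compact and nested. At a common point $\gamma$, monotone convergence gives $\E_1[\chi^{-T}w_T\ee^{\gamma X(T)}]\le1$. Then $\chi^{-n}(M(\gamma)^n)_{11}$ is the renewal sequence of a sub-probability distribution, so it is at most $1$. By irreducibility, $M(\gamma)$ is finite and $\ssp M(\gamma)\le\chi$. Thus $\rho\le\underline\chi$.

\emph{Step 3: $\chi^\star\le\underline\chi$.} Let $\chi>\underline\chi$, so that $\chi>\rho$. By \eqref{eq:renewal} and \eqref{eq:diag}, $\sum_l\tr A(\chi)^l<\infty$. If $\ssp A(\chi)>0$, the rational function $\sum_lz^l\tr A(\chi)^l$ has a pole at $z=1/\ssp A(\chi)$. Hence $\ssp A(\chi)<1$, which proves \eqref{eq:exact}.

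It remains to treat the bounds. By \eqref{eq:dom}, $A^-_\alpha\le A\le A_\alpha^+$, and the differences at $\chi$ are $O((\rho/\chi)^\alpha)$. This gives the ordering. For $\chi>\chi^\star$, it also gives $\ssp A^+_\alpha(\chi)<1$ for large $\alpha$. So $\chi_\alpha^+\to\chi^\star$, which settles the case $\chi^\star=\rho$.

If $\chi^\star>\rho$, then $\ssp A(\chi^\star)=1$ by continuity. The spectral radius is locally H\"older continuous in the entries, so $c^\pm_\alpha=\ssp A_\alpha^\pm(\chi^\star)$ tend to $1$ geometrically. The functions $\chi\,\ssp A_\alpha^\pm(\chi)$ are nonincreasing. Therefore $c^-_\alpha\chi^\star\le\chi_\alpha^-\le\chi_\alpha^+\le c_\alpha^+\chi^\star$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{pr:exp}}\label{app:exp}
The function $M$ is strictly convex on $[0,1/\lambda)$ and tends to infinity at $1/\lambda$. It thus maps $(\gamma_0,1/\lambda)$ increasingly onto $(\rho,\infty)$. Fix $\gamma$ in this interval, and put $\chi=M(\gamma)$ and $b=1/\lambda-\gamma$.

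Reweight the law of each pair $(u,p)$ by $\psi(p)\ee^{\gamma(u-p)}/\chi$. Under the new law, $u$ is exponential with rate $b$ and independent of $p$, and $X$ has drift $M'(\gamma)/M(\gamma)>0$. By memorylessness, the ascending ladder heights of $X$ are exponential with rate $b$. Their renewal measure is $\delta_0(dx)+b\,dx$. By the duality lemma \cite[Sec.~XII.2]{feller}, this is also the expected occupation measure of $X$ before $\tau$; ties have probability zero. Undoing the reweighting gives
\[
\sum_{n\ge0}\chi^{-n}\E[w_n;\tau>n,X(n)\in dx]=\delta_0(dx)+b\,\ee^{-\gamma x}dx .
\]
Convolution with the density of the next arrival yields
\begin{equation}\label{eq:occ}
\sum_{n\ge0}\chi^{-n}\E[w_n;\tau>n,\xi(n+1)\in dy]=\lambda^{-1}\ee^{-\gamma y}dy .
\end{equation}
Frame $n+1$ is an outage if $y<p(n+1)$, and it then has weight $\psi(y)$. Hence $A(M(\gamma))=\Psi(\gamma)/M(\gamma)$, and
\[
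\chi^\star=\inf\{M(\gamma):\gamma_0<\gamma<1/\lambda,\ \Psi(\gamma)<M(\gamma)\}.
\]
Since $\Psi$ is continuous and nonincreasing, and $M$ decreases on $[0,\gamma_0]$, this is the stated minimum. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{pr:gap}}\label{app:gap}
Here $\gamma_0=1/\lambda-1/p$. Let $\mu\in(\gamma_0,1/\lambda)$ solve $\ee^{-\mu p}=1-\lambda\mu$. Applying \eqref{eq:occ} with $\psi\equiv1$ and $\gamma=\mu$ shows that $Y=\xi(\tau)$ has density $\lambda^{-1}\ee^{-\mu y}$ on $[0,p)$. Thus
\[
\Psi(\gamma)=\E[\psi(Y)\ee^{-(\gamma-\mu)Y}].
\]
Equation \eqref{eq:AG} is $A(\chi)=1$ with $\psi$ replaced by the constant $\phi_0$ on $[0,p)$. For $\chi=M(\gamma)$ with $\gamma>\gamma_0$, it therefore reads
\[
M(\gamma)=\Psi_{\rm AG}(\gamma),\qquad\Psi_{\rm AG}(\gamma)=\E[\psi(Y)]\,\E[\ee^{-(\gamma-\mu)Y}].
\]
We have $\Psi(\mu)=\Psi_{\rm AG}(\mu)=\phi_0>\psi(p)=M(\mu)$. So both functions cross the increasing branch of $M$ to the right of $\mu$. For $\gamma>\mu$, the variables $\psi(Y)$ and $\ee^{-(\gamma-\mu)Y}$ are strictly decreasing functions of $Y$, so their covariance is positive. Hence $\Psi(\gamma)>\Psi_{\rm AG}(\gamma)$, and $\Psi$ crosses $M$ at a strictly larger value. \hfill$\blacksquare$

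\subsection{Proof of Theorem \ref{th:max}}\label{app:max}
\subsubsection{Tilted arrivals}
Let $v_\nu$ be the right Perron vector of the matrix in \eqref{eq:Lambda}, with $v_\nu(1)=1$. Both $\Lambda$ and $v_\nu$ are continuous on $[0,\infty)$ and analytic on $(0,\infty)$. Let $\PP^\nu_j$ be the Markov-modulated law whose density on the first $n$ frames is
\[
\ee^{-\nu U(n)-n\Lambda(\nu)}\,v_\nu(J(n))/v_\nu(j).
\]
Under this law, $u(1)$, $T$ and $U(T)$ have exponential tails, uniformly for $\nu$ in compact subsets of $(0,\infty)$.

Put $a(\nu)=-\Lambda'(\nu)$. Differentiating $\E_1[\ee^{-\nu U(T)-\Lambda(\nu)T}]=1$ twice gives
\begin{equation}\label{eq:cyclevar}
\E_1^\nu[U(T)]=a(\nu)\E_1^\nu[T],\qquad\E_1^\nu[(U(T)-a(\nu)T)^2]=\sigma^2(\nu)\E_1^\nu[T].
\end{equation}
By non-degeneracy, $a>0$ and $\sigma^2>0$. Convexity and Jensen's inequality give $a(\nu)\le-\Lambda(\nu)/\nu\le\E[u(1)]$.

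Let $Y_n=U(n)-na(\nu)$. Differentiating $\E_j[\ee^{-\nu U(n)-n\Lambda(\nu)}v_\nu(J(n))]=v_\nu(j)$ twice gives $\E_j^\nu[Y_n^2]=n\sigma^2(\nu)+O(1+\E_j^\nu|Y_n|)$. Hence, uniformly on compact sets of positive prices,
\begin{equation}\label{eq:blockvar}
\E_j^\nu[Y_n^2]=n\sigma^2(\nu)+O(\sqrt n).
\end{equation}

\subsubsection{The function $F$}
Let $L=\sup_{x>0}\ell(x)/x<\infty$, and let $p_\nu$ be the smallest maximizer of $\ell(x)-\nu x$. Then $p_\nu$ is nonincreasing and vanishes for $\nu\ge L$. It tends to infinity as $\nu\downarrow0$, because $\ell$ is strictly increasing. The function $F$ is locally Lipschitz, with $F'(\nu)=a(\nu)-p_\nu$ almost everywhere.

Choose $\nu_0>0$ with $p_{2\nu_0}>\E[u(1)]$. Then $F$ strictly decreases on $(0,2\nu_0]$ and strictly increases on $[L,\infty)$. So $\mathcal M$ is a nonempty compact subset of $[2\nu_0,L]$. Put
\[
\mathcal B(\eta)=\frac12\int_{\nu_0}^L\frac{\sigma^2(\nu)}{F(\nu)-V}\,d\nu,\qquad V=V^\star-\eta,\quad\eta>0 .
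\]
Since $F$ is Lipschitz on $[\nu_0,L]$, $\mathcal B(\eta)\to\infty$ as $\eta\downarrow0$.

For the rest of this step, assume \eqref{eq:U}. Then $\ell^*$ is differentiable at each point of $\mathcal M$, so $p_\nu=a(\nu)$ there. In particular $L\notin\mathcal M$. Replacing $[\nu_0,L]$ by $\mathcal I$ changes $\mathcal B$ by $O(1)$, so part (b) amounts to $B_{\min}(\eta)\sim\mathcal B(\eta)$.

Let $\Delta_\nu(x)=\ell^*(\nu)+\nu x-\ell(x)\ge0$. For every $\zeta>0$, there are $c_\zeta>0$ and a neighborhood of $\mathcal M$ on which
\begin{equation}\label{eq:sep}
|x-a(\nu)|\ge\zeta\quad\Longrightarrow\quad\Delta_\nu(x)\ge c_\zeta .
\end{equation}
Otherwise, since $\ell$ is sublinear, a convergent subsequence would produce a second maximizer at a point of $\mathcal M$. In particular, $p_\nu-a(\nu)\to0$ as $\nu$ approaches $\mathcal M$.

For $c\in[\frac12,2]$ and $\delta>0$, define
\begin{equation}\label{eq:omega}
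\omega(\nu)=\min\Big\{\delta,\frac{2(F(\nu)-V)}{c\,\sigma^2(\nu)}\Big\},\quad\nu\in[\nu_0,L],\qquad G=\{\nu:\omega(\nu)<\delta\}.
\end{equation}
On $G$ we have $F-V^\star<F-V=O(\delta)$. So, for small $\delta$, $G$ lies in any prescribed neighborhood of $\mathcal M$, whatever the value of $\eta$. Almost everywhere, $\omega'=0$ off $G$ and $|\omega'|=O(|F'|+\delta)$ on $G$. Consequently,
\begin{equation}\label{eq:lip}
\omega\text{ is }\kappa\text{-Lipschitz, where }\kappa=\kappa(\delta)\to0\text{ as }\delta\to0,\text{ uniformly in }\eta.
\end{equation}

\subsubsection{Converse for part (a)}
Fix a policy. Let $\tilde p(i)=\xi(i)-e(i)\ge p_c(i)$ be the energy consumed or lost in frame $i$. Let $\psi_i$ be the conditional mean of $\ee^{-\theta s(i)}$ given the transmitter's information and decisions in that frame. Then $\psi_i\ge\ee^{-\ell(\tilde p(i))}$.

Reweight the conditional law of each $h(i)$ by $\ee^{-\theta s(i)}/\psi_i$, and call the resulting law $\PP'$. The transition law of $(J,u)$ given the past is unchanged, and
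\begin{equation}\label{eq:reduce}
Z_t=\E'\prod_{i\le t}\psi_i\ge\E'\exp\Big(-\sum_{i\le t}\ell(\tilde p(i))\Big).
\end{equation}
Since $\sum_{i\le t}\tilde p(i)\le U(t)$, the sum in \eqref{eq:reduce} is at most $t\ell^*(\nu)+\nu U(t)$. Thus $-\ln Z_t\le tF(\nu)+O(1)$ for every $\nu>0$, and $V_\infty\le V^\star$.

\subsubsection{A family of policies, and achievability for part (a)}
Put $\bar p=p_{\nu_0}$. In this step and the next, for $0\le\nu<\nu_0$, we redefine $p_\nu=\bar p$ and $F(\nu)=\ell(\bar p)-\nu\bar p-\Lambda(\nu)$. This value is at least $F(\nu_0)$, since $a<\bar p$. Then
\[
F(\nu)=\ell(p_\nu)-\nu p_\nu-\Lambda(\nu)\ge V^\star,\qquad0\le\nu\le L.
\]

Take a block length $n$ and a Lipschitz function $\omega:[0,L]\to(0,\delta]$. Define a price $\varphi(x)$ for each battery level $x$ as follows. For $x\le n\bar p$, let $\varphi(x)=L$. Beyond this level, let $\varphi$ solve $\varphi'=-\omega(\varphi)$ until it reaches $0$, and let it stay at $0$ afterwards. Use a battery of size
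\begin{equation}\label{eq:size}
B=2n\bar p+\int_0^L\frac{d\nu}{\omega(\nu)},
\end{equation}
so that $\varphi=0$ on $[B-n\bar p,\infty)$. If a block starts at level $x$, set $\nu=\varphi(x)$, and use energy $p_\nu$ with the best rate in each of its $n$ frames. Since $p_L=0$ and $p_\nu\le\bar p$, no energy outage occurs.

Let $H(x)=\int_0^x\varphi$ and $f(x,j)=\ee^{-H(x)}v_{\varphi(x)}(j)$. For a block that starts at $(x,j)$, put $y=U(n)-np_\nu\ge-n\bar p$ and
\begin{equation}\label{eq:R}
R=H(x)+\nu y-H(x+y)\ge0,\qquad\Xi=\ee^{R}\,\frac{v_{\varphi(x+y)}(J(n))}{v_\nu(J(n))}.
\end{equation}
The final level $x'$ equals $x+y$ unless the battery overflows. In that case both numbers are at least $B-n\bar p$. So $f(x',\cdot)=f(x+y,\cdot)$ always, and
\[
\E_j\big[\ee^{-\theta S(n)}f(x',J(n))\big]=f(x,j)\,\ee^{-nF(\nu)}\,\E_j^\nu[\Xi].
\]
The function $f$ is bounded away from $0$ and $\infty$ for levels in $[0,B]$. Iterating over blocks shows that $V_B\ge V$ provided that
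\begin{equation}\label{eq:goal}
\ln\E_j^\nu[\Xi]\le n(F(\nu)-V)\quad\text{for all }x,j .
\end{equation}

Below, $n$ is fixed, and $C$ denotes constants independent of $x,j,\delta,\eta$. The density of $\PP_j^\nu$ on one block is at most $C\ee^{-\nu U(n)}$. Since $H$ is nondecreasing and $y\ge-n\bar p$,
\begin{equation}\label{eq:bounded}
\ee^{-\nu U(n)}\,\Xi\le C\ee^{H(x)-H(x+y)}\le C .
\end{equation}
So the event $\{U(n)>z\}$ contributes at most $C\,\PP_j\{U(n)>z\}$ to $\E_j^\nu[\Xi]$. On its complement, $\Xi\to1$ uniformly as $\delta\to0$, because $\varphi$ is $\delta$-Lipschitz. Hence
\begin{equation}\label{eq:crude}
\sup_{x,j}\E_j^\nu[\Xi]\le1+o(1)\quad\text{as }\delta\to0,\text{ uniformly in }\omega .
\end{equation}
Take $n=1$ and $\omega\equiv\delta$. Since $F-V\ge\eta$, \eqref{eq:goal} holds for small $\delta$. This completes part (a).

\subsubsection{Achievability for part (b)}
Fix $\epsilon\in(0,\frac14)$, and take $\omega$ from \eqref{eq:omega} with $c=1+2\epsilon$. For small $\delta$ we have $\omega(\nu_0)=\delta$, and we extend $\omega$ by $\delta$ to $[0,\nu_0]$. We show that \eqref{eq:goal} holds for a $\delta$ that does not depend on $\eta$.

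Let $C_0$ be a Lipschitz constant of all the functions $\nu\mapsto\ln v_\nu(j)$ on $[\nu_0/2,L]$, and put $\Phi(y)=y^2/2+C_0|y|$. By \eqref{eq:blockvar}, we can choose $n$ so that $\E_j^\nu[\Phi(|Y_n|+1)]\le(1+\epsilon)n\sigma^2(\nu)/2$ on $[\nu_0,L]$. Next, choose $\epsilon_0\in(0,F(\nu_0)-V^\star)$ so that $n|p_\nu-a(\nu)|\le1$ on $\mathcal N=\{\nu\in[0,L]:F(\nu)\le V^\star+\epsilon_0\}$. Then $\mathcal N\subset(\nu_0,L]$ and
\begin{equation}\label{eq:second}
\E_j^\nu[\Phi(y)]\le(1+\epsilon)n\sigma^2(\nu)/2,\qquad\nu\in\mathcal N .
\end{equation}
For $\nu\notin\mathcal N$ we have $F-V>\epsilon_0$, and \eqref{eq:goal} follows from \eqref{eq:crude}.

Let $\nu\in\mathcal N$. By \eqref{eq:lip}, $\ln\omega(\varphi(\cdot))$ is $\kappa$-Lipschitz. Thus, for almost every $z$,
\begin{equation}\label{eq:slope}
|\varphi'(x+z)|\le\min\{\delta,\omega(\nu)\ee^{\kappa|z|}\}.
\end{equation}
It follows that
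\[
W:=R+C_0|\varphi(x+y)-\nu|\le\min\{\delta,\omega(\nu)\ee^{\kappa|y|}\}\,\Phi(y).
\]
Take $\delta$ so small that $\kappa\le\nu_0/4$, and split according to the event $\mathcal E=\{\varphi(x+y)\ge\nu/2\}$.

On $\mathcal E$, we have $\Xi\le\ee^W$ and $W\le\nu U(n)/2+C$. Using $\ee^W-1\le W\ee^W$, we get
\[
\Xi-1\le\omega(\nu)\,\Phi(y)\,\ee^{\kappa|y|+W}.
\]
The product of $\Phi(y)\ee^{\kappa|y|+W}$ and the density of $\PP_j^\nu$ is at most $C(1+U(n)^2)\ee^{-\nu_0U(n)/4}$, which is uniformly small for large $U(n)$. For bounded $U(n)$, $\ee^{\kappa|y|+W}\to1$ uniformly as $\delta\to0$. Therefore,
\begin{equation}\label{eq:onE}
\E_j^\nu[\Xi-1;\mathcal E]\le\omega(\nu)\big(\E_j^\nu[\Phi(y)]+o(1)\big).
\end{equation}

Off $\mathcal E$, we have $y>d$, where $d$ is defined by $\varphi(x+d)=\nu/2$. Then $H(x+y)-H(x)\ge\nu d/2$. By \eqref{eq:slope}, $d\ge\nu/(2\delta)$ and $\nu/2\le\omega(\nu)\,d\,\ee^{\kappa d}$. With \eqref{eq:bounded}, this gives
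\begin{equation}\label{eq:offE}
\E_j^\nu[\Xi;\mathcal E^c]\le C\ee^{-\nu d/2}\le C\omega(\nu)\,d\,\ee^{-\nu_0d/4}=\omega(\nu)\,o(1).
\end{equation}

Both $o(1)$ terms tend to zero with $\delta$, uniformly in $x$, $j$ and $\eta$. By \eqref{eq:second}, \eqref{eq:onE} and \eqref{eq:offE}, a sufficiently small $\delta$ gives
\[
\E_j^\nu[\Xi]-1\le\omega(\nu)(1+2\epsilon)n\sigma^2(\nu)/2\le n(F(\nu)-V),
\]
which implies \eqref{eq:goal}. Now \eqref{eq:size} yields
\[
B_{\min}(\eta)\le2n\bar p+L/\delta+(1+2\epsilon)\mathcal B(\eta),
\]
where $n$ and $\delta$ are independent of $\eta$. Hence $\limsup_{\eta\downarrow0}B_{\min}/\mathcal B\le1+2\epsilon$.

\subsubsection{Converse for part (b)}
Take $\omega$ and $G$ from \eqref{eq:omega} with $c=1-2\epsilon$, and put
\[
\Gamma(\nu)=\int_{G\cap[\nu,L]}\frac{dz}{\omega(z)} .
\]
Off $G$ we have $c\sigma^2/(2(F-V))\le1/\delta$, so $\Gamma(\nu_0)\ge(1-2\epsilon)\mathcal B(\eta)-L/\delta$. It suffices to show, for a $\delta$ independent of $\eta$, that $B<\Gamma(\nu_0)$ implies $V_B<V$.

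For $x\in[0,B]$, now let $\varphi(x)=\min\{\nu\in[\nu_0,L]:\Gamma(\nu)=x\}$. This function is decreasing, possibly with jumps, and takes values in the closure of $G$. In particular, at $\nu=\varphi(x)$, $\omega(\nu)$ equals the second term of the minimum in \eqref{eq:omega}. Let $H(x)=\int_0^x\varphi$, and define $R$ by \eqref{eq:R} whenever $x,x+y\in[0,B]$.

Since $\omega'=0$ almost everywhere off $G$, \eqref{eq:lip} gives $|\ln\omega(z)-\ln\omega(z')|\le\kappa|\Gamma(z)-\Gamma(z')|$. Thus $\omega\ge\omega(\nu)\ee^{-\kappa|y|}$ between $\nu$ and $\varphi(x+y)$. By the definition of $\Gamma$, $|\varphi(x+y)-\nu|\ge\omega(\nu)|y|\ee^{-\kappa|y|}$. Integration gives
\begin{equation}\label{eq:Rlow}
R\ge\tfrac12\omega(\nu)\,y^2\ee^{-\kappa|y|}.
\end{equation}

Fix any policy with battery capacity $B$, and condition on $J(0)=1$. Divide time into cycles at the visits of $J$ to state $1$. Obtain a law $\tilde\PP$ from $\PP'_1$ by giving $(J,u)$ the transition law of $\PP^{\varphi(x)}$ during each cycle that starts at battery level $x$.

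Consider one cycle, conditionally on the past, and number its frames $1,\dots,T$. Let $\nu=\varphi(x)$, let $y=U(T)-\sum_{i\le T}\tilde p(i)$ be the change in the battery level, and put
\[
Y=U(T)-a(\nu)T,\qquad\Sigma=R+\sum_{i\le T}\Delta_\nu(\tilde p(i))\ge0 .
\]
By \eqref{eq:cyclevar} and the uniform exponential tails, there are $n$ and $\epsilon_1>0$ such that $\mathcal A=\{T\le n,U(T)\le n\}$ satisfies
\[
\E_1^\nu[Y^2-\epsilon_1;\mathcal A]\ge(1-\epsilon)\sigma^2(\nu)\E_1^\nu[T]\quad\text{for all }\nu\in[\nu_0,L].
\]

We claim that $\Sigma\ge\frac12\omega(\nu)(Y^2-\epsilon_1)$ on $\mathcal A$ if $\delta$ is small. Since $Y$ is bounded on $\mathcal A$, there is $\zeta>0$ such that $|y-Y|\le n\zeta$ and $\kappa\le\zeta$ imply $y^2\ee^{-\kappa|y|}\ge Y^2-\epsilon_1$. If every $\tilde p(i)$ in the cycle is within $\zeta$ of $a(\nu)$, the claim follows from \eqref{eq:Rlow}. Otherwise, \eqref{eq:sep} gives $\Sigma\ge c_\zeta$, and this exceeds $\delta Y^2/2$ for small $\delta$. None of these choices depends on $\eta$. Taking expectations and using $F-V\ge\eta$, we obtain
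\begin{equation}\label{eq:Sigma}
\tilde\E[\Sigma]\ge\frac{1-\epsilon}{1-2\epsilon}\,(F(\nu)-V)\,\tilde\E[T]\ge(F(\nu)-V+\epsilon\eta)\,\tilde\E[T].
\end{equation}
The definitions also give the identity
\begin{equation}\label{eq:identity}
\sum_{i\le T}\big[\ell(\tilde p(i))-\nu u(i)-\Lambda(\nu)\big]=F(\nu)T-\Sigma-\big(H(x+y)-H(x)\big).
\end{equation}

Let $t'$ be the first end of a cycle at or after frame $t$. Then $\tilde\E[t']=t+O(1)$. Since $v_\nu(1)=1$, the density of $\tilde\PP$ with respect to $\PP_1'$ at time $t'$ is $\exp(-\sum_{i\le t'}[\nu(i)u(i)+\Lambda(\nu(i))])$, where $\nu(i)$ is the price in force in frame $i$. From \eqref{eq:reduce}, $\ell\ge0$ and Jensen's inequality,
\[
-\ln Z_t\le-\ln\PP\{J(0)=1\}+\tilde\E\sum_{i\le t'}\big[\ell(\tilde p(i))-\nu(i)u(i)-\Lambda(\nu(i))\big].
\]
The sum contains at most $t$ cycles, and whether a cycle is included is known when it starts. We may thus apply \eqref{eq:Sigma} and \eqref{eq:identity} cycle by cycle. The terms in $H$ telescope to a bounded quantity, and
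\[
-\ln Z_t\le(V-\epsilon\eta)\,t+O(1).
\]
Hence $V_B<V$, and $\liminf_{\eta\downarrow0}B_{\min}/\mathcal B\ge1-2\epsilon$. Letting $\epsilon\downarrow0$ in the two bounds proves \eqref{eq:law}. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{pr:concave}}\label{app:concave}
In the AWGN channel, $\ell(x)=\beta\ln(1+x)$. For Rayleigh fading, rescaling $x$ lets us assume $\E|h(1)|^2=1$. Put $k(z)=1-(1+z)^{-\beta}$. Then
\[
b(x):=1-\ee^{-\ell(x)}=\max_{z>0}\ee^{-z/x}k(z).
\]
As $\ln k$ is strictly concave, the maximizer is the unique solution of
\[
x=k(z)/k'(z)=\big((1+z)^{\beta+1}-1-z\big)/\beta .
\]
The right side is increasing and strictly convex, and vanishes at $0$. So $d\ln z/d\ln x<1$. Let $y=z/x$. The envelope theorem gives $b'=bz/x^2$. Thus $\ell'=\frac{b}{1-b}\frac{z}{x^2}$, and
\[
\frac{d\ln\ell'}{d\ln x}=\frac{d\ln z}{d\ln x}-2+\frac{y}{1-b}.
\]
It remains to show that $y\le1-b$. With $t=\beta\ln(1+z)$,
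\[
y=\frac{\beta z}{(1+z)(\ee^t-1)}\le\frac t{\ee^t-1}\le\ee^{-t/2}.
\]
Hence $k(z)=1-\ee^{-t}\le1-y^2\le(1-y)\ee^y$, so $b=\ee^{-y}k(z)\le1-y$. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:exp}}\label{app:cor}
For $b>0$ and $m>1$,
\[
\frac12\int_{-\infty}^\infty\frac{dz}{\eta+b|z|^m}=\frac{\pi}{m\sin(\pi/m)}\,b^{-1/m}\eta^{-(m-1)/m}.
\]
Apply this in a small neighborhood of each $\nu_i$. The rest of the integral in \eqref{eq:law} is bounded, and the minimizers of order $m$ dominate. Since $V_B$ is monotone, inverting the resulting power law for $B_{\min}$ gives \eqref{eq:loss}.

In the AWGN channel, $L=\beta$ and $\mathcal M\subset(0,\beta)$. On this interval $\ell^*(\nu)=\beta\ln(\beta/\nu)-\beta+\nu$, so $F$ is analytic, and it tends to infinity at $0$. It therefore has finitely many minimizers, each of finite even order.

Exponential arrivals give $q=1$, as computed in Section~\ref{sec:numexp}. For $q\ge2$, take the $q$-point Gauss quadrature of the gamma distribution with shape $\beta$ and scale $1$ \cite[Sec.~3.4]{szego}. It has nodes $0<z_1<\dots<z_q$ and positive weights $c_1,\dots,c_q$, and it is exact for polynomials of degree less than $2q$. In particular, the weighted mean of the nodes is $\beta$, so $z_1<\beta$. Define
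\[
\Theta(t)=(1+t)^\beta\sum_ic_i\ee^{-tz_i},\qquad t>-1 .
\]
For $t\ne0$, the function $z\mapsto\ee^{-tz}$ has a positive derivative of order $2q$. Away from the nodes, it therefore lies strictly above its Hermite interpolant with double nodes $z_i$. Integrating against the gamma distribution gives $\Theta(t)<1$. The moments of the two distributions agree up to order $2q-1$. They differ at order $2q$, since the quadrature of $\prod_i(z-z_i)^2$ is zero. Hence $1-\Theta(t)\sim c\,t^{2q}$ as $t\to0$, with $c>0$.

Let the arrivals be i.i.d., equal to $z_i/z_1-1$ with probability proportional to $c_i\ee^{z_i}$. For $0<\nu\le\beta$,
\[
F(\nu)=\beta\ln\beta-\beta-\ln\E\big[\nu^\beta\ee^{-\nu(1+u(1))}\big]=\text{const}-\ln\Theta(\nu/z_1-1).
\]
Thus $\mathcal M=\{z_1\}$ and $m=2q$. \hfill$\blacksquare$

\end{document}
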